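# Compressive Online Robust PCA at the Gaussian Measurement Bound with Near-Linear-Time Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressive online robust PCA splits each frame of a sequence into a sparse and a low-rank component, using $m$ linear measurements of its $n$ entries. The measurement bound of Luong et al. for this problem requires a dense Gaussian matrix, which takes $mn$ operations to apply. We build a matrix from three Walsh–Hadamard transforms that takes $O(n\log n+m\,\mathrm{polylog}\,n)$ operations and satisfies the same bound, with the same constants and the same error estimate. Its recovery threshold is within a factor $1\pm O(\varepsilon)$ of the exact Gaussian threshold for every signal, prior and choice of weights, and also for joint recovery of foreground and background. The proof establishes Gordon's theorem, with its sharp constant, for this fast matrix. It also gives restricted isometries and Johnson–Lindenstrauss maps with an optimal number of rows and near-linear cost beyond the range $m\lesssim\sqrt n$.

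**Index Terms.** Prior information, robust PCA, $n$-$\ell_1$ minimization, fast transforms, phase transition.

## I. Introduction

Robust principal component analysis (RPCA) writes a data matrix as the sum of a sparse and a low-rank matrix. In video, these are the foreground and the background. The CORPCA method of Luong, Deligiannis, Seiler, Forchhammer and Kaup [1] does this one frame at a time from compressive measurements, with earlier frames as prior information.

**Problem.** At time $t$ we observe $y_t=\Phi(x_t+v_t)\in\mathbb R^m$, where $x_t\in\mathbb R^n$ is the foreground and $v_t$ is the background. The main theorem of [1] gives a sufficient number of measurements when $\Phi$ has independent Gaussian entries. Such a matrix costs $mn$ operations for every frame and every iteration of the decoder. We ask whether a matrix of near-linear cost can give the same guarantee without more measurements.

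**Related Works.** Gaussian bounds with prior information [1]–[3] rest on Gordon's theorem [4], [5]. The exact Gaussian threshold is the statistical dimension of a descent cone [6]. In the proportional regime it persists for other matrices with independent entries [7], which are also costly to apply.

For fast matrices, three kinds of result are closest to ours.

- Oymak, Recht and Soltanolkotabi [8] treat arbitrary sets, and hence arbitrary convex objectives. Their bound exceeds the Gaussian one by a factor of order at least $\log^4 n$.
- Embeddings with an optimal number of rows, up to constants, appear in [9]–[11]. Their cost is near-linear only for $m$ up to about $\sqrt n$. Beyond that range, [12] reduces the logarithmic loss without removing it.
- For structured matrices with $m$ proportional to $n$, first-order methods and strongly convex separable regression have universal limits [13], [14]. Recently, [15] gave a criterion under which basis pursuit has the Gaussian phase transition, covering equiangular tight frames and unions of bases in that regime. See also [16] for linear sparsity on random supports.

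**Contributions.** We give one fast matrix that has the Gaussian constant for arbitrary convex objectives, from polylogarithmic to linear $m$, together with the Gaussian $\ell_2$ error bound and a matching converse. To our knowledge, no earlier near-linear-time matrix is known to satisfy Gordon's bound throughout this range, even up to a constant factor.

The result has three limits. The logarithmic exponents are large, so the saving is asymptotic. The failure probability is polynomially small, whereas for Gaussian matrices it is exponentially small. Finally, as in the analysis of [1], the weights are held fixed.

Section II states the problem and constructs the matrix. Section III states and proves the guarantees. The Appendix collects the results we quote.

## II. Problem Formulation and Algorithm

### A. Problem Formulation

Let $z_0=0,z_1,\dots,z_J$ be the foreground priors and $B_{t-1}$ the background prior. For weights $\beta_j\ge0$ and $W_j=\mathrm{diag}(w_{j1},\dots,w_{jn})$, and for $\lambda>0$, put
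$$g(x)=\sum_{j=0}^J\beta_j\|W_j(x-z_j)\|_1,\qquad F(x,v)=\lambda g(x)+\big\|[B_{t-1}\ v]\big\|_* .$$
CORPCA minimizes a multiple of $F$ plus a quadratic data term. The proof in [1] applies the theory of [5], which concerns the constrained form
$$\min_x\ g(x)\quad\text{subject to}\quad\|\Phi(x+\hat v_t)-y_t\|_2\le\sigma. \tag{1}$$
Here $\hat v_t$ is a background estimate. A static, known background corresponds to $\hat v_t=v_t$ and $\sigma=0$. We also treat the joint problem
$$\min_{x,v}\ F(x,v)\quad\text{subject to}\quad\Phi(x+v)=y_t. \tag{2}$$
The frame, priors and weights are arbitrary but do not depend on $\Phi$.

Write $\mathbb B^n$ and $\mathbb S^{n-1}$ for the unit ball and sphere, and $\xi$ for a standard Gaussian vector. The Gaussian width of a set $T$ and the statistical dimension of a convex cone $\mathcal C$ are
$$\omega(T)=\mathbb E\sup_{x\in T}\langle\xi,x\rangle,\qquad \delta(\mathcal C)=\mathbb E\Big(\sup_{x\in\mathcal C\cap\mathbb B^n}\langle\xi,x\rangle\Big)^2 .$$
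The Gaussian Poincaré inequality and Jensen's inequality give
$$\delta(\mathcal C)-1\le\omega(\mathcal C\cap\mathbb B^n)^2\le\delta(\mathcal C). \tag{3}$$

Let $\mathcal D=\{h: g(x_t+\tau h)\le g(x_t)\text{ for some }\tau>0\}$ be the descent cone of $g$ at $x_t$. Let $\mathcal D_+$ be the image of the descent cone of $F$ at $(x_t,v_t)$ under $(h,h')\mapsto h+h'$. Set $\delta=\delta(\mathcal D)$ and $\delta_+=\delta(\mathcal D_+)$.

The weights of [1] satisfy $\sum_j\beta_j=1$ and $w_{ji}=\eta_j/(|x_{ti}-z_{ji}|+\epsilon_0)$, where $\epsilon_0>0$ and $\eta_j$ makes $\sum_iw_{ji}=n$. For these weights, let $s_j=\|x_t-z_j\|_0$, $\bar s=\sum_j\beta_js_j$, $\hat\eta=\min_j\eta_j$, and
$$\alpha=\frac{\epsilon_0^2}{\hat\eta^2}\sum_j\beta_j\sum_{i:\,x_{ti}\ne z_{ji}}w_{ji}^2,\qquad M=2\alpha\log\frac n{\bar s}+\frac75\bar s .$$
For Gaussian $\Phi$ with entries of variance $1/m$, the theorem of [1] gives exact recovery when $m\ge M+1$. It gives error at most $2\sigma/(1-\sqrt\rho)$ when $m\ge(M+3/2)/\rho$.

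### B. Sensing Algorithm

By padding frames with zeros, assume that $n$ is a power of two. Let $\ell=\log n$, fix $0<\varepsilon<1/2$, and put $\theta=c_0\varepsilon$, where $c_0$ is a small absolute constant. We assume
$$\theta^{-5}\ell^2\le m\le n. \tag{4}$$
For smaller $m$, a dense Gaussian matrix already costs only $O(\varepsilon^{-5}n\log^2n)$.

Let $p=\min\{n,\lceil\theta^{-2}\ell^6m\rceil\}$, and let $N$ be the smallest power of two with $N\ge\theta^{-8}\ell^{31}p$. Write $H_k$ for the symmetric orthogonal Walsh–Hadamard matrix of order $k$. Draw the following independently:

- $R\in\mathbb R^{p\times n}$, which selects $p$ independent uniform coordinates;
- $\Sigma$, a uniform $n\times n$ signed permutation matrix;
- $V\in\mathbb R^{N\times p}$, consisting of $p$ distinct uniformly chosen columns of $H_N$;
- $\Pi$, a uniform $N\times N$ permutation matrix;
- $G=\mathrm{diag}(\gamma_1,\dots,\gamma_N)$, with independent standard Gaussian entries.

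Set $S=\sqrt{n/p}\,RH_n\Sigma$ if $p<n$, and $S=I$ if $p=n$. With $E\in\mathbb R^{m\times p}$ selecting the first $m$ coordinates, define
$$A=\sqrt N\,V^{\mathsf T}G\Pi V,\qquad \Phi=m^{-1/2}EAS. \tag{5}$$

> **Algorithm 1: computing $\Phi f$.**
> 1. Compute $Sf$.
> 2. Place its entries at the $p$ positions chosen by $V$ in a zero vector of length $N$, and apply $H_N$.
> 3. Apply $\Pi$, then $G$, then $H_N$.
> 4. Return the entries at the first $m$ chosen positions, multiplied by $\sqrt{N/m}$.

We have $\mathbb E\|\Phi f\|_2^2=\|f\|_2^2$, so $\sigma$ has the same meaning as in the Gaussian case. The matrix is described by $O(n+N)$ numbers. Both $\Phi$ and $\Phi^{\mathsf T}$ are applied in
$$O(n\log n+N\log N)=O\big(n\log n+\varepsilon^{-10}m\log^{38}n\big) \tag{6}$$
operations. For fixed $\varepsilon$, this is $O(n\log n)$ whenever $m\le n/\log^{37}n$.

The building blocks are known. The matrix $S$ is a structurally random matrix [17], and $HG\Pi H$ is the core of the Fastfood transform [18]. Flattening vectors by a Hadamard transform goes back to [19]. What we exploit is that the core runs in a dimension $N$ much larger than that of both its input and its output.

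## III. Performance Guarantees

**Theorem III.1.** *Assume (4), and let $\Phi$ be the matrix (5). Each of the following holds with probability at least $1-n^{-10}$.*

1. *Static background. If $m>\delta/(1-\varepsilon)^2$, then $x_t$ is the unique solution of (1) with $\hat v_t=v_t$ and $\sigma=0$. If $m\le\delta/(1+\varepsilon)^2$, it is not.*

2. *Slowly changing background. Let $\varepsilon<\sqrt\rho<1$ and $m\ge\delta/(\sqrt\rho-\varepsilon)^2$. For all $\hat v_t$ and $\sigma$ with $\|\Phi(\hat v_t-v_t)\|_2\le\sigma$, every solution $\hat x_t$ of (1) satisfies*
$$\|\hat x_t-x_t\|_2\le\frac{2\sigma}{1-\sqrt\rho}.$$

3. *Unknown background. Suppose that $(x_t,v_t)$ is the unique solution of (2) for uncompressed data, that is, with $I$ in place of $\Phi$. If $m>\delta_+/(1-\varepsilon)^2$, it is the unique solution of (2). If $m\le\delta_+/(1+\varepsilon)^2$, it is not.*

*Moreover, take the weights of [1] with $1\le\bar s<n$, and let $\varepsilon\le10^{-4}\sqrt\rho/(1+\ell)$, reading $\rho=1$ in part 1. Then $m\ge M$ implies the success condition of part 1, and $m\ge M/\rho$ implies the condition of part 2.*

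Thus, in the range (4), both bounds of [1] hold unchanged for a matrix of near-linear cost. The theorem follows from a geometric statement.

**Theorem III.2.** *Assume (4), and let $\Phi$ be the matrix (5).*

*(a) If $T\subset\mathbb S^{n-1}$ and $\omega(T)\le\sqrt m$, then with probability at least $1-n^{-10}$,*
$$\sup_{x\in T}\big|\|\Phi x\|_2-1\big|\le\frac{\omega(T)}{\sqrt m}+\varepsilon .$$

*(b) If $\mathcal C$ is a convex cone with $\delta(\mathcal C)\ge(1+\varepsilon)^2m$, then with probability at least $1-n^{-10}$, the kernel of $\Phi$ contains a nonzero vector of $\mathcal C$.*

We first show that $S$ preserves Gaussian width with constant one. We then show that $A$ behaves like a Gaussian matrix in min–max problems, and finally combine the two.

Below, $C$ and $c$ denote positive absolute constants that do not depend on $c_0$. By (4), taking $c_0$ small makes $m$ and $n$ large. We will use
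$$\log N\le C\ell,\qquad m\le p\le2\theta^{-2}\ell^6m,\qquad p/N\le\theta^8\ell^{-31}. \tag{7}$$

### 1) Width Preservation

**Lemma III.3.** *Let $T\subset\mathbb B^n$ be nonempty with $\omega(T)\le2\sqrt m$. With probability at least $1-Cn^{-20}$,*
$$\sup_{x\in T}\big|\|Sx\|_2^2-\|x\|_2^2\big|\le C\theta,\qquad|\omega(ST)-\omega(T)|\le C\theta\sqrt m .$$

*Proof.* We may assume that $p<n$ and that $T$ is compact. For the first claim, adjoin a unit vector to $T$, which increases its width by at most 2. Then condition on the permutation in $\Sigma$ and apply Proposition V.1(b) with $\zeta=20\ell$.

For the second claim, write $S=S_0\Sigma$ and $k_1=\lceil80\ell/\theta^2\rceil$. The matrix $Y=S_0^{\mathsf T}$ has unit rows. By Proposition V.1(a), with probability at least $1-n^{-20}$,
$$\|(Yf)_I\|_2^2\le2\|f\|_2^2\quad\text{for all }f\text{ and all }|I|\le k_1. \tag{8}$$
Fix such an $S_0$ and let $y=Y\xi$. Each $y_i$ is standard Gaussian. We show that the sorted magnitudes $y_1^*\ge\dots\ge y_n^*$ are close to those of a vector with independent entries.

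*Counting large entries.* For $a\in\mathbb R$, let $\nu(a)=\#\{i:|y_i|>a\}$. Let $\mu(a)$ be a median of $\nu(a)$, and let $q(a)=\mathbb E\nu(a)=n\Pr(|y_1|>a)$.

By (8), moving $\xi$ a distance of at most $\sqrt{40\ell}$ changes fewer than $k_1$ entries of $y$ by more than $\theta$. By Gaussian isoperimetry, with probability at least $1-n^{-20}$, the vector $\xi$ is within that distance of both $\{\nu(a)\le\mu(a)\}$ and $\{\nu(a)\ge\mu(a)\}$. In that case
$$\nu(a+\theta)\le\mu(a)+k_1,\qquad\nu(a-\theta)\ge\mu(a)-k_1 .$$
Taking expectations gives $q(a+\theta)-k_1-1\le\mu(a)\le q(a-\theta)+k_1+1$. Put $k_2=2k_1+1$. For each $a$, with probability at least $1-2n^{-20}$, we obtain
$$q(a+2\theta)-k_2\le\nu(a)\le q(a-2\theta)+k_2. \tag{9}$$

*Order statistics.* Define $a_j\ge0$ by $q(a_j)=j$. The hazard rate of $|y_1|$ is at least $\sqrt{2/\pi}$, so $q(a+\theta)\le e^{-\theta/2}q(a)$ for $a\ge0$. For $j\ge k_3:=\lceil4k_2/\theta\rceil$, (9) gives
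$$\nu(a_j+3\theta)\le je^{-\theta/2}+j\theta/4<j .$$
If $a_j>3\theta$, it also gives
$$\nu(a_j-3\theta)\ge je^{\theta/2}-j\theta/4\ge j .$$
Hence, with probability at least $1-4n^{-19}$, we have $|y_j^*-a_j|\le3\theta$ for all $k_3\le j\le n$.

The identity matrix also has unit rows and satisfies (8). The same conclusion therefore holds for a standard Gaussian vector $\tilde y\in\mathbb R^n$. It follows that
$$y^*-\tilde y^*=e+e',\qquad\|e\|_\infty\le6\theta,\qquad\mathbb E\|e'\|_2\le C\sqrt{k_3\ell}+1\le C\theta\sqrt m. \tag{10}$$
Here $e'$ consists of the entries with $j<k_3$ when both conclusions hold, and is the whole difference otherwise. The first case is bounded using $\mathbb E\|y\|_\infty+\mathbb E\|\tilde y\|_\infty\le C\sqrt\ell$. The second contributes at most 1, by Cauchy–Schwarz. The last inequality uses $k_3\le C\theta^{-3}\ell$ and (4).

*The mean width.* Define
$$\Psi(z)=\mathbb E_\Sigma\sup_{x\in T}\langle z,\Sigma x\rangle .$$
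This is a seminorm, it is invariant under signed permutations, and $\Psi(z)\le\|z\|_2$. Also,
$$\mathbb E_\Sigma\,\omega(ST)=\mathbb E\Psi(y^*),\qquad\omega(T)=\mathbb E\Psi(\tilde y^*).$$
Convexity and sign invariance give $\Psi(z)\le\|z\|_\infty\Psi(\mathbf 1)$. Jensen's inequality, applied to $(|\tilde y_i|)_i$, gives $\Psi(\mathbf 1)\le\sqrt{\pi/2}\,\omega(T)$. So (10) yields
$$|\mathbb E_\Sigma\,\omega(ST)-\omega(T)|\le C\theta\sqrt m .$$

*Concentration.* Describe $\Sigma$ by its signs $\chi_i$ and its permutation $\pi$. Then
$$\omega(ST)=f(\chi,\pi):=\mathbb E_\xi\max_{x\in T}\sum_i\chi_iy_{\pi(i)}x_i .$$
Let $x(\xi)$ be a measurable maximizer for $(\chi,\pi)$, and put $d_i=2\,\mathbb E\big[\|y\|_\infty|x_i(\xi)|\big]$. Then $\|d\|_2\le C\sqrt\ell$, and
$$f(\chi,\pi)-f(\chi',\pi')\le\sum_id_i\,\mathbf 1\{(\chi_i,\pi(i))\ne(\chi_i',\pi'(i))\}.$$
Apply Proposition V.3 first to $\chi$ with $\pi$ fixed. Then apply it to $\pi\mapsto\mathbb E_\chi f$, with coefficients $\mathbb E_\chi d_i$. With probability at least $1-Cn^{-20}$, this gives $|f-\mathbb Ef|\le C\ell\le C\theta\sqrt m$. ∎

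### 2) Gaussian Comparison

For nonempty $X,U\subset\mathbb B^p$, let $\mathcal M(A)$ be any one of
$$\inf_{x\in X}\sup_{u\in U}\langle u,Ax\rangle,\qquad\sup_{x\in X}\sup_{u\in U}\langle u,Ax\rangle,\qquad\inf_{u\in U}\sup_{x\in X}\langle u,Ax\rangle .$$

**Lemma III.4.** *Let $\Gamma$ be a $p\times p$ matrix with independent standard Gaussian entries. With probability at least $1-Cn^{-20}$,*
$$|\mathcal M(A)-\mathbb E\mathcal M(\Gamma)|\le C\theta\sqrt m .$$

The proof treats large and small coordinates separately, as in [7]. Here the large coordinates can simply be discarded, because both arguments of the bilinear form pass through $V$.

*Proof. Flatness.* Write $a(x)=\sqrt N\,Vx$, so that $N^{-1}\langle a(x),a(x')\rangle=\langle x,x'\rangle$. We claim that for $K=C\ell^4$, with probability at least $1-2n^{-20}$,
$$\|a(x)_I\|_2^2\le Kp\quad\text{for all }x\in\mathbb B^p\text{ and all }|I|\le p. \tag{11}$$

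Generate the columns of $V$ as the first $p$ distinct values in a sequence of independent uniform draws. They all occur among the first $2p$ draws, except with probability at most $4^p(p/N)^p\le n^{-20}$.

Apply Proposition V.1(a) to these $2p$ draws, with $s=\max\{1,\lfloor cp/\ell^4\rfloor\}$. (For $s=1$ its conclusion always holds.) Deleting rows cannot increase a norm, so $\|V^{\mathsf T}z\|_2^2\le(4p/N)\|z\|_2^2$ for all $s$-sparse $z$. A $p$-sparse vector is a sum of at most $C\ell^4$ disjointly supported $s$-sparse vectors. Hence $\|V^{\mathsf T}z\|_2^2\le(Kp/N)\|z\|_2^2$ for all $p$-sparse $z$, which is (11) by duality. Fix such a $V$.

*Discretization.* With probability at least $1-n^{-20}$, we have $\|\gamma\|_\infty\le C\sqrt\ell$, and so $\|A\|\le C\sqrt{N\ell}$. Replace $X$ and $U$ by $1/N$-nets of themselves, each with at most $Q=(3N)^p$ points. On this event, $\mathcal M(A)$ changes by at most $C$. So does $\mathbb E\mathcal M(\Gamma)$, since $\mathbb E\|\Gamma\|\le2\sqrt p$. Note that $\log Q\le Cp\ell$.

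*Removing large coordinates.* Let $\pi$ be the permutation of $\Pi$, so that
$$\langle u,Ax\rangle=N^{-1/2}\sum_{k=1}^N\gamma_k\,a_k(u)\,a_{\pi(k)}(x).$$
By (11), fewer than $p$ entries of $a(x)$ exceed $\sqrt K$ in magnitude. Let $\bar a(x)$ be $a(x)$ with those entries set to zero, and define
$$Z(u,x)=N^{-1/2}\sum_{k=1}^N\gamma_k\,\bar a_k(u)\,\bar a_{\pi(k)}(x).$$
The two sums differ in at most $2p$ terms. When $\|\gamma\|_\infty\le C\sqrt\ell$, Cauchy–Schwarz, (11) and (7) give, for all $u$ and $x$,
$$|\langle u,Ax\rangle-Z(u,x)|\le\frac{2Kp\,\|\gamma\|_\infty}{\sqrt N}\le C\theta\sqrt m. \tag{12}$$

*Covariances.* Given $V$ and $\pi$, the array $Z$ is centered Gaussian. The covariance of $Z(u,x)$ and $Z(u',x')$ is
$$\frac1N\sum_kf_kh_{\pi(k)},\qquad f_k=\bar a_k(u)\bar a_k(u'),\quad h_k=\bar a_k(x)\bar a_k(x'). \tag{13}$$
Its mean over $\pi$ is the product of the averages of $f$ and $h$. Both averages have magnitude at most 1. By (11), they are within $2Kp/N$ of $\langle u,u'\rangle$ and $\langle x,x'\rangle$, respectively.

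Since $|f_k|,|h_k|\le K$, Proposition V.3 applies to (13) with $\Lambda=2K^2/\sqrt N$. Take a union bound over the at most $Q^4$ quadruples $(u,x,u',x')$. With probability at least $1-n^{-20}$ over $\pi$, every covariance (13) is within
$$\Delta=\frac{4Kp}N+CK^2\sqrt{\frac{p\ell}N}\le C\theta^4\ell^{-7}$$
of $\langle u,u'\rangle\langle x,x'\rangle$. The latter is the covariance of $\langle u,\Gamma x\rangle$ and $\langle u',\Gamma x'\rangle$.

*Comparison.* Fix such a $\pi$, and let $\mathcal M(Z)$ be the same extremum taken over the array $Z$. Lemma V.4 and (7) give
$$|\mathbb E_\gamma\mathcal M(Z)-\mathbb E\mathcal M(\Gamma)|\le C\sqrt{\Delta\,p\ell}\le C\theta\sqrt m .$$
As a function of $\gamma$, $\mathcal M(Z)$ is $\sqrt{1+\Delta}$-Lipschitz. By Gaussian concentration, it is within $C\sqrt\ell\le C\theta\sqrt m$ of its mean, except with probability $n^{-20}$. Together with (12), this proves the lemma. ∎

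### 3) Bound Derivation

*Proof of Theorem III.2.* In both parts we apply Lemma III.3 to a set $T$ and condition on $S$. We then apply Lemma III.4 with $X=\frac12ST$, and with $U$ the unit sphere of the first $m$ coordinates. Proposition V.2 bounds the resulting Gaussian expectations. The total failure probability is at most $Cn^{-20}\le n^{-10}$.

(a) The vectors of $ST$ have norms in $[1-C\theta,1+C\theta]$, and $\omega(ST)\le\omega(T)+C\theta\sqrt m$. The first two choices of $\mathcal M$ give, for all $x\in T$,
$$\sqrt m-\omega(T)-C\theta\sqrt m\le\|EASx\|_2\le\sqrt m+\omega(T)+C\theta\sqrt m .$$
Divide by $\sqrt m$, and take $c_0$ small enough that $C\theta\le\varepsilon/4$.

(b) By (3) and (4), $\omega(\mathcal C\cap\mathbb B^n)\ge(1+\varepsilon/2)\sqrt m$. Shrink $\mathcal C\cap\mathbb B^n$ by a scalar factor to obtain a set $T$ of width exactly $(1+\varepsilon/2)\sqrt m$. The vectors of $ST$ have norms at most $1+C\theta$, and $\omega(ST)\ge\omega(T)-C\theta\sqrt m$. The third choice of $\mathcal M$ gives
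$$\inf_{u\in\mathbb S^{m-1}}\sup_{x\in T}\langle u,\Phi x\rangle\ge\varepsilon/2-C\theta>0 .$$
So the convex cone $\Phi\mathcal C$ lies in no closed half-space through the origin, and it must equal $\mathbb R^m$.

For each $h\in\mathcal C$ there is then an $h'\in\mathcal C$ with $\Phi(h+h')=0$. If some such sum is nonzero, it is the required vector. Otherwise $\mathcal C=-\mathcal C$ is a subspace of dimension $\delta(\mathcal C)>m$, which also meets the kernel nontrivially. ∎

*Proof of Theorem III.1.* The vector $x_t$ is the unique solution in part 1 exactly when $\mathcal D\cap\ker\Phi=\{0\}$. Under the hypothesis of part 3, no nonzero descent direction $(h,h')$ of $F$ has $h+h'=0$. So $(x_t,v_t)$ is the unique solution of (2) exactly when $\mathcal D_+\cap\ker\Phi=\{0\}$. Both parts now follow from (3) and Theorem III.2, with $T$ the set of unit vectors of the relevant cone.

In part 2, $x_t$ is feasible. Hence $h=\hat x_t-x_t$ lies in $\mathcal D$, and $\|\Phi h\|_2\le2\sigma$. Theorem III.2(a) gives
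$$\|\Phi h\|_2\ge\big(1-\sqrt{\delta/m}-\varepsilon\big)\|h\|_2\ge(1-\sqrt\rho)\|h\|_2 .$$

It remains to compare $\delta$ with $M$. We follow the calculation of [1] and keep its slack. Let $\psi$ be the standard Gaussian density and $g_j(x)=\|W_j(x-z_j)\|_1$. Subgradients of $g$ at $x_t$ lie in the polar cone of $\mathcal D$. So, by convexity, for every $\tau>0$,
$$\delta\le\mathbb E\,\mathrm{dist}^2(\xi,\tau\partial g(x_t))\le\sum_j\beta_j\,\mathbb E\,\mathrm{dist}^2(\xi,\tau\partial g_j(x_t)).$$
Put $r=\tau\hat\eta/\epsilon_0$. In the $j$th term, a coordinate with $x_{ti}\ne z_{ji}$ contributes $1+\tau^2w_{ji}^2$. Every other coordinate contributes at most $\mathbb E(|\xi_1|-r)_+^2\le2\psi(r)/r$. Thus
$$\delta\le\bar s+\alpha r^2+2(n-\bar s)\psi(r)/r .$$

Let $L=\log(n/\bar s)$ and $b=10^{-3}/(1+L)$, and choose $r^2=2L(1-b)$. Cauchy–Schwarz gives $1-e^{-L}=\int_0^Le^{-a}\,da\le\sqrt{L/2}$. The last term above is therefore
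$$\bar s\,\frac{1-e^{-L}}{\sqrt{\pi L}}\cdot\frac{e^{bL}}{\sqrt{1-b}}\le\frac{e^{0.001}}{\sqrt{2\pi}}\,\bar s\le0.3994\,\bar s .$$
It follows that $\delta\le(1-b/3)M$. If $m\ge M/\rho$, then
$$\sqrt{\delta/m}\le\sqrt\rho\,(1-b/6)<\sqrt\rho-\varepsilon,$$
because $L\le\ell$. ∎

Theorem III.2 also gives a guarantee that is uniform over sparse vectors.

**Corollary III.5.** *Assume (4). If $m\ge C\varepsilon^{-2}s\log(en/s)$, then with probability at least $1-n^{-10}$, all $s$-sparse $x$ satisfy*
$$(1-2\varepsilon)\|x\|_2\le\|\Phi x\|_2\le(1+2\varepsilon)\|x\|_2 .$$
*The same holds on any fixed set of $P$ vectors if $m\ge2\varepsilon^{-2}\log P$.*

*Proof.* The unit $s$-sparse vectors have squared width at most $Cs\log(en/s)$. A set of $P$ unit vectors has squared width at most $2\log P$. Apply Theorem III.2(a). ∎

## IV. Conclusion

The measurement bounds of compressive online RPCA do not require a dense sensing matrix. The matrix (5) has the near-linear cost (6), satisfies both bounds of [1], and has the Gaussian phase transition for foreground recovery and for joint separation. We have not optimized the logarithmic exponents. Whether cost $O(n\log n)$ suffices for Theorem III.2 when $m$ is proportional to $n$ is left open.

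## V. Appendix

### A. Prior Art in Compressed Sensing

**Proposition V.1.** *Let $S_0$ consist of $k\le d$ independent uniformly chosen rows of $\sqrt{d/k}\,H_d$, and let $\zeta\ge1$.*

*(a) ([20], [21, Thm. 12.32].) If $k\ge Cs(\log^4d+\zeta)$, then with probability at least $1-e^{-\zeta}$, all $s$-sparse $z$ satisfy $\|S_0z\|_2^2\le2\|z\|_2^2$.*

*(b) ([8].) Let $D$ be an independent diagonal matrix of random signs. Let $T\subset\mathbb R^d$ satisfy $\sup_{x\in T}\|x\|_2=1$, and let $0<\kappa<1$. If*
$$k\ge C\kappa^{-2}(1+\zeta)^2(\log d)^4\max\{1,\omega(T)^2\},$$
*then with probability at least $1-2e^{-\zeta}$, all $x\in T$ satisfy $\big|\|S_0Dx\|_2^2-\|x\|_2^2\big|\le\kappa$.*

### B. Background on Measurement Condition

**Proposition V.2** (Gordon [4]). *Let $\Gamma$ be an $m\times p$ standard Gaussian matrix. Let $X\subset\mathbb R^p$ be nonempty, with $r_-\le\|x\|_2\le r_+$ on $X$. Then*
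$$\mathbb E\inf_{x\in X}\|\Gamma x\|_2\ge r_-\sqrt m-\omega(X)-2r_+,$$
$$\mathbb E\sup_{x\in X}\|\Gamma x\|_2\le r_+\sqrt m+\omega(X)+r_+,$$
$$\mathbb E\inf_{u\in\mathbb S^{m-1}}\sup_{x\in X}\langle u,\Gamma x\rangle\ge\omega(X)-r_+\sqrt m-r_+ .$$

These are the Gordon and Slepian comparisons between $\langle u,\Gamma x\rangle+\xi_0\|x\|_2$ and $\|x\|_2\langle\xi',u\rangle+\langle\xi,x\rangle$, for independent standard Gaussians $\xi_0,\xi,\xi'$. The stated forms use $\mathbb E|\xi_0|\le1$ and $\sqrt m-1\le\mathbb E\|\xi'\|_2\le\sqrt m$.

### C. Supporting Results

The following is the standard consequence of Talagrand's convex distance inequalities [22, Thms. 4.1.1 and 5.1].

**Proposition V.3.** *Let $z$ be uniform on $\{-1,1\}^k$, or uniform on the permutations of $k$ elements. Suppose that for each $z$ there is $d(z)\in\mathbb R_+^k$ with $\|d(z)\|_2\le\Lambda$ such that*
$$f(z)-f(z')\le\sum_id_i(z)\,\mathbf 1\{z_i\ne z_i'\}\quad\text{for all }z'.$$
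*Then $\Pr(|f-\mathbb Ef|>r)\le Ce^{-cr^2/\Lambda^2}$ for all $r>0$.*

The last lemma is Chatterjee's comparison bound [23] for two indices; see also [24]. We include its proof.

**Lemma V.4.** *Let $(Z_{ab})$ and $(Z'_{ab})$ be centered Gaussian arrays in which each index takes at most $Q\ge2$ values. Suppose their covariances differ entrywise by at most $\Delta>0$. For $\mathcal M=\min_a\max_b$ or $\mathcal M=\max_a\max_b$,*
$$|\mathbb E\mathcal M(Z)-\mathbb E\mathcal M(Z')|\le6\sqrt{\Delta\log Q}.$$

*Proof.* For $\tau>0$, put
$$f_a(z)=\frac1\tau\log\sum_be^{\tau z_{ab}},\qquad f(z)=\pm\frac1\tau\log\sum_ae^{\pm\tau f_a(z)},$$
with the minus sign in the case $\min_a\max_b$. Then $|f-\mathcal M|\le2\tau^{-1}\log Q$.

Each $\nabla f_a$ is a probability vector, and $\nabla f=\sum_aq_a\nabla f_a$ for a probability vector $q$. Moreover,
$$\nabla^2f_a=\tau\big(\mathrm{diag}(\nabla f_a)-\nabla f_a\nabla f_a^{\mathsf T}\big),$$
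$$\nabla^2f=\sum_aq_a\nabla^2f_a\pm\tau\Big(\sum_aq_a\nabla f_a\nabla f_a^{\mathsf T}-\nabla f\nabla f^{\mathsf T}\Big).$$
So the absolute values of the entries of $\nabla^2f$ sum to at most $4\tau$.

Take $Z$ and $Z'$ independent. By Gaussian integration by parts, the derivative of $\mathbb Ef(\sqrt r\,Z+\sqrt{1-r}\,Z')$ in $r\in(0,1)$ has magnitude at most $2\tau\Delta$. The difference in the lemma is therefore at most $2\tau\Delta+4\tau^{-1}\log Q$. Choose $\tau=\sqrt{(\log Q)/\Delta}$. ∎
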